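# Running Attention Backward: Universal 1-Lipschitz Transformers via Input Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified robustness calls for networks whose Lipschitz constant is known in advance. For transformers, the available bounds grow with the sequence length or with the weights, and it is unclear how much expressive power survives when these bounds are forced down to one. We ask whether a family of transformers can be 1-Lipschitz by construction, in the Euclidean norm of the whole sequence, and still approximate every map with that property. We show that it can. Our network treats its input as the *output* of one transformer block with tied, doubly stochastic heads, and returns part of the recovered preimage. For all weights, temperatures and lengths $n$, this map is well defined and 1-Lipschitz on all of $\mathbb R^{n\times d}$. For fixed weights it is computed to relative error $\epsilon$ with $O(\log n\cdot\log(1/\epsilon))$ attention calls. One block with one head approximates every 1-Lipschitz sequence-to-sequence map that has the symmetries of attention, on bounded tokens and uniformly over all lengths. Unrolling the recovery gives the same result for feed-forward networks in which every layer is 1-Lipschitz.

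## 1 Introduction

Transformers [VSP+17] are the standard models for language and vision. Their central operation is attention. Each token compares its **query** with the **keys** of all tokens, and the scores determine an average of the **values**. We use the doubly stochastic form of this operation from [SABP22], with queries, keys and values tied.

**Definition 1.1 (Sinkhorn attention).** Let $V\in\mathbb R^{n\times k}$ hold one token per row, let $\beta\ge0$, and let $A:=\exp(\beta VV^\top)$ entrywise. Let $P_\beta(V)$ be the unique doubly stochastic matrix of the form $D_1AD_2$, with $D_1,D_2$ positive and diagonal. We define
$$\mathrm{Att}_\beta(V):=P_\beta(V)\,V .$$

Softmax attention rescales only the rows of $A$. At $\beta=0$ both forms reduce to mean pooling.

A 1-Lipschitz classifier turns its margin into a certified radius, and attention is hard to fit into this scheme. Kim, Papamakarios and Mnih [KPM21] proved that dot-product attention has no global Lipschitz constant. They proposed a variant with a Euclidean bound of $O(\sqrt n\log n)$, and asked how much expressiveness a Lipschitz constraint costs a transformer. Meunier et al. [MDAA22] built 1-Lipschitz residual layers from convex potentials. They left open both the approximation power of these layers and their extension to transformers. These questions lead to the following problem.

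> *Is there a family of transformers that are all 1-Lipschitz in the whole input sequence, at every length, and that approximate every 1-Lipschitz map with the same symmetries?*

Our starting point is a privacy attack. Deng, Song, Xie and Yang [DSXY23] fix the weights and the output of an attention layer and solve for its input. They bound a Hessian with respect to the tokens, and add a quadratic term to make the problem strongly convex. We use such a recovery problem as the forward pass of a network, because the solution of a strongly convex or strongly monotone problem is a Lipschitz function of its data.

**Definition 1.2 (Inverted network).** A *block* of width $D$ is the map $T(Z):=Z+ZS+G(Z)$ on $\mathbb R^{n\times D}$, where
$$G(Z):=\underbrace{\mathrm{ReLU}(ZW+\mathbf 1_n\xi^\top)W^\top}_{\text{MLP}}+\sum_{h=1}^H\underbrace{\mathrm{Att}_{\beta_h}(ZU_h)U_h^\top}_{\text{head }h}.$$
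The matrix $S$ is skew-symmetric and $\beta_h\ge 0$. There is no other constraint on $S,W,\xi,U_h$. Split the columns as $Z=[Z^{(1)},Z^{(2)},Z^{(3)}]$, with widths $d$, $m$ and $D-d-m$. For $X\in\mathbb R^{n\times d}$, the *inverted network* returns
$$\mathcal N(X):=2Z^{(2)},\qquad\text{where }T(Z)=[X,0,0].$$

### 1.1 Our Result

**Theorem 1.3 (Informal version of Theorem F.1).** For all weights and all $n$, the block $T$ is a bijection, and
$$\|\mathcal N(X)-\mathcal N(X')\|_F\le\|X-X'\|_F\qquad\text{for all }X,X'\in\mathbb R^{n\times d}.$$
For fixed weights, the preimage is found to relative error $\epsilon$ with $O(\log n\cdot\log(1/\epsilon))$ evaluations of $G$, starting from zero.

Attention commutes with permuting the tokens and with repeating the whole sequence. These two symmetries and the Lipschitz bound are the only restrictions on what inverted networks express.

**Theorem 1.4 (Informal version of Theorem F.2).** Let $F$ be a sequence-to-sequence map on a bounded set of tokens that is 1-Lipschitz at every length and has both symmetries. For every $\epsilon>0$, one inverted network with one head satisfies
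$$n^{-1/2}\|\mathcal N(X)-F(X)\|_F\le\epsilon\qquad\text{for all }n\text{ and all }X.$$
At a fixed length, one positional coordinate removes the symmetry assumptions.

**Theorem 1.5 (Informal version of Theorem F.3).** Theorem 1.4 also holds for finite compositions of tokenwise linear maps of norm at most one and 1-Lipschitz residual layers $Z\mapsto Z-\tau G(Z)$.

Section E explains the design. Run forward, a Sinkhorn head has Lipschitz constant of order $\log n$. With softmax in place of Sinkhorn, the block can fail to be injective. Finally, a nearly uniform head suffices for Theorem 1.4, but mean pooling needs width $n/2$ to imitate an inverted head of width two.

**Roadmap.** Section 2 reviews earlier work. Section 3 fixes notation and states the facts we cite. Section 4 explains the proofs, and Section 5 discusses limitations. Complete proofs are in the appendix.

## 2 Related Works

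**Lipschitz Constants of Attention.** After [KPM21], the work [CAP24] proved $\sqrt n$ growth for softmax attention on bounded tokens, up to a length-independent ceiling that is exponential in the size of the logits. For Sinkhorn heads on normalized tokens, [Pet26] gives a length-independent bound that also has an exponential factor. Other works normalize the scores or constrain the weights [DSV21, NHC+25]. See [LMO26] for a survey. Theorem 1.3 needs no bound on the tokens or the weights.

**Approximation under a Lipschitz Constraint.** Unconstrained transformers are universal [YBR+20]. The work [ALG19] proves universality for GroupSort networks with $\ell_\infty$-type constraints and leaves spectral-norm constraints open. The work [MFS25] treats scalar-valued 1-Lipschitz residual networks. The closest result to ours is by Furuya, Murari and Schönlieb [FMS26], who prove a Lipschitz-constrained approximation theorem for transformers built from gradient steps. Their layers are 1-Lipschitz in the query with the context held fixed, and a separate constant governs the context. In our setting all tokens move together, the constant is one, and the output is a sequence of vectors. To our knowledge, no universality theorem was known in this setting.

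**Doubly Stochastic Attention.** The work [SABP22] shows that Sinkhorn attention with symmetric weights is a gradient field. Its potential comes from entropic self-transport, whose convexity under mixtures of measures is studied in [FSV+19]. We need convexity in the token positions, which is a different property.

**Inverting Networks and Equilibrium Models.** Besides [DSXY23], preimages of attention layers are studied in [JH25]. The invertible attention of [KPM21] rescales the residual branch to a contraction. Monotone equilibrium networks [WK20] and their Lipschitz-bounded versions [RWM20] combine linear maps with coordinatewise activations. Our skew term and splitting iteration come from that literature, and we add attention to it.

**Extension of Lipschitz Maps.** The correspondence between monotone and 1-Lipschitz maps is due to Minty [Min62]. Placing a Lipschitz map in an off-diagonal block of a larger map appears in [ALM21]. Abstract extensions that respect a group of isometries are constructed in [CSS23]. The way we unroll an equilibrium, by feeding it many rescaled copies of the input, is adapted from the implementation of quantum transducers in [BJY24].

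## 3 Preliminary

Section 3.1 gives notation. Section 3.2 defines the target class. Section 3.3 lists three classical facts.

### 3.1 Notations

We write $[n]:=\{1,\dots,n\}$, and $e_a$ for a standard basis vector. Rows of $V,X,Z$ are written $v_i,x_i,z_i$ and treated as column vectors. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Inner products and Lipschitz constants on matrices refer to the Frobenius norm. For a matrix with $n$ rows we set $\|X\|_{\rm rms}:=n^{-1/2}\|X\|_F$. The letter $\Pi$ denotes a permutation matrix, and $X^{[k]}$ is the stack of $k$ copies of $X$. Logarithms are natural. For a block we define
$$L_n:=\|W\|^2+\sum_{h=1}^H\big(1+4\cdot\mathbb 1[\beta_h>0]\cdot\log n\big)\|U_h\|^2 .$$

### 3.2 Admissible Maps

**Definition 3.1.** Let $\Omega\subset\mathbb R^d$. Let $F$ map $\Omega^n$ to $\mathbb R^{n\times m}$ for every $n$. We call $F$ *admissible* if

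- $F$ is 1-Lipschitz on each $\Omega^n$;
- $F(\Pi X)=\Pi F(X)$ for all $\Pi$;
- $F(X^{[k]})=F(X)^{[k]}$ for all $k$.

### 3.3 Facts

**Fact 3.2 ([Sin64]).** If a square matrix $A$ has positive entries, then exactly one doubly stochastic matrix has the form $D_1AD_2$ with $D_1,D_2$ positive and diagonal.

**Fact 3.3 (Baillon–Haddad, see [BC17]).** If $\varphi$ is convex with $L$-Lipschitz gradient, $\tau>0$ and $\tau L\le2$, then $\mathrm{Id}-\tau\nabla\varphi$ is 1-Lipschitz.

**Fact 3.4 (Assignment duality).** Let $C\in\mathbb R^{n\times n}$ and $\gamma:=\min_\pi\frac1n\sum_iC_{i,\pi(i)}$, where $\pi$ ranges over permutations. There are $f,f'\in\mathbb R^n$, each with sum zero, such that $C_{ij}\ge f_i+f'_j+\gamma$ for all $i,j$.

Fact 3.4 is linear programming duality over the Birkhoff polytope, with the means subtracted from the two dual vectors.

## 4 Building Lipschitz Transformers via Input Recovery

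Section 4.1 describes the Hessian bound. Section 4.2 derives stability from it. Section 4.3 outlines universality.

### 4.1 The Hessian of Attention is Positive Semidefinite

In [DSXY23] the objective is a squared residual. Its Hessian can be indefinite, so the added quadratic must be large, and it moves the minimizer. We differentiate a potential whose gradient is the head itself.

**Lemma 4.1 (Informal version of Lemma B.2).** We have $\mathrm{Att}_\beta=\nabla\Phi_\beta$ for a function $\Phi_\beta$ with $0\preceq\nabla^2\Phi_\beta\preceq(1+4\log n)I$ everywhere.

Hence the skip connection already supplies all the regularization we need.

### 4.2 Recovery is 1-Lipschitz

Let $\Delta$ denote the difference between two runs of the network. Since $G$ is monotone and $S$ is skew, $\|\Delta Z\|_F^2\le\langle\Delta Z,\Delta T\rangle=\langle\Delta Z^{(1)},\Delta X\rangle$. Therefore
$$\|\Delta Z^{(2)}\|_F^2\le\langle\Delta Z^{(1)},\Delta X\rangle-\|\Delta Z^{(1)}\|_F^2\le\tfrac14\|\Delta X\|_F^2 .$$
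This explains the factor $2$ in Definition 1.2. The upper Hessian bound affects only the running time.

### 4.3 Recovery is Universal

Both the target and the network are 1-Lipschitz, so it is enough to fit a finite net. We are free to choose the preimages $Z$, and we choose them so that all their tokens are linearly independent. The tokenwise part of the block can then fit any data that are strictly monotone for every pair of *tokens*.

The Lipschitz condition gives monotonicity only for pairs of *sequences*, after summing over a matching of their tokens. Assignment duality closes this gap. For each pair of sequences, the violations are bounded by a term $f_i+f'_j$ with zero sums. One head cancels all of these terms at once, at an arbitrarily small cost.

## 5 Conclusion and Future Discussion

A Lipschitz constraint on the whole sequence need not cost a transformer any approximation power within the constrained class. Recovering the input of a single block enforces the constraint for all weights and reaches every admissible map.

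The result has limits. Heads are tied and unmasked, Sinkhorn normalization is exact, and there is no layer normalization. The width is linear in the number of tokens being fitted, but in the all-lengths theorem it is exponential in a covering number of the token set. We do not study training. We leave open a causal analogue and universality at fixed width.

---

## Appendix

**Roadmap.** Section A differentiates the attention matrix. Section B bounds the Hessian. Section C solves the recovery problem and unrolls the solver. Section D proves the interpolation lemma. Section E examines three alternatives to our design. Section F states and proves the final results.

## A Gradients

In this section and the next, $P:=P_\beta(V)$.

### A.1 Basic Properties of $P$

**Lemma A.1.** For all $V\in\mathbb R^{n\times k}$ and $\beta\ge0$, we have

- **Part 1.** $P_{ij}=\exp(\alpha_i+\alpha_j+\beta\langle v_i,v_j\rangle)$ for a unique $\alpha\in\mathbb R^n$, and $0\preceq P\preceq I$.
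- **Part 2.** $P_{ij}=\sqrt{P_{ii}P_{jj}}\,e^{-\beta\|v_i-v_j\|^2/2}$, and $\beta\sum_jP_{ij}\|v_i-v_j\|^2\le2\log n$ for each $i$.
- **Part 3.** $\alpha$ and $P$ are smooth in $V$ and continuous in $\beta$.
- **Part 4.** $\mathrm{Att}_\beta$ commutes with permutation and repetition.

*Proof.* **Part 1.** The transpose $P^\top$ is also a doubly stochastic scaling of $A$, so $P=P^\top$ by Fact 3.2. Thus $P_{ij}=\sqrt{P_{ij}P_{ji}}$ has the stated form, and $P_{ii}$ determines $\alpha_i$. The matrix $A$ is a sum of nonnegative multiples of entrywise powers of $VV^\top$. Hence $A\succeq0$ by the Schur product theorem, and so $P\succeq0$. A symmetric stochastic matrix has eigenvalues at most one.

**Part 2.** The identity follows from Part 1. It gives $\beta\|v_i-v_j\|^2\le2\log(1/P_{ij})$. The entropy of a row is at most $\log n$.

**Part 3.** The equations $P\mathbf 1_n=\mathbf 1_n$ have Jacobian $I+P\succ0$ with respect to $\alpha$. The implicit function theorem gives smoothness. Continuity in $\beta$ follows from $P_\beta(V)=P_1(\sqrt\beta V)$.

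**Part 4.** By Fact 3.2, $P_\beta(\Pi V)=\Pi P\Pi^\top$ and $P_\beta(V^{[r]})=\frac1r\mathbf 1_r\mathbf 1_r^\top\otimes P$. ∎

### A.2 Gradient of $P$

**Definition A.2.** On symmetric $n\times n$ matrices, let $\langle M,M'\rangle_P:=\sum_{i,j}P_{ij}M_{ij}M'_{ij}$. Call $M$ *additive* if $M_{ij}=\phi_i+\phi_j$ for some $\phi$. For $E\in\mathbb R^{n\times k}$ with rows $E_i$, let
$$c^E_{ij}:=\langle E_i,v_j\rangle+\langle v_i,E_j\rangle .$$
Let $r^E$ be the component of $c^E$ orthogonal to the additive matrices.

**Lemma A.3.** The derivative of $P_{ij}$ in direction $E$ is $\beta P_{ij}r^E_{ij}$.

*Proof.* If $\beta=0$, then $P$ is constant. Otherwise, by Lemma A.1, the derivative is $\beta P_{ij}M_{ij}$, where $M-c^E$ is additive. Row sums are constant, so $\sum_jP_{ij}M_{ij}=0$ for all $i$. As $P$ and $M$ are symmetric, $M$ is orthogonal to every additive matrix. Hence $M=r^E$. ∎

## B Hessian

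### B.1 Hessian Decomposition

**Lemma B.1.** For all directions $E,E'$, we have
$$\langle E',\mathrm d\,\mathrm{Att}_\beta(V)[E]\rangle=\langle E',PE\rangle+\tfrac\beta2\langle r^E,r^{E'}\rangle_P .$$

*Proof.* We have
$$\begin{aligned}\langle E',\mathrm d\,\mathrm{Att}_\beta(V)[E]\rangle-\langle E',PE\rangle
&=\beta\sum_{i,j}P_{ij}r^E_{ij}\langle E'_i,v_j\rangle\\
&=\tfrac\beta2\langle r^E,c^{E'}\rangle_P\\
&=\tfrac\beta2\langle r^E,r^{E'}\rangle_P,\end{aligned}$$
where the first step uses Lemma A.3, the second symmetrizes in $(i,j)$, and the third holds because $c^{E'}-r^{E'}$ is additive. ∎

### B.2 PSD Bounds

**Lemma B.2.** We have

- **Part 1.** $\mathrm{Att}_\beta=\nabla\Phi_\beta$ for a smooth $\Phi_\beta$ with $0\preceq\nabla^2\Phi_\beta\preceq(1+4\log n)I$. For $\beta=0$ the upper bound is $I$.
- **Part 2.** For every block, $G$ is the gradient of a convex function and is $L_n$-Lipschitz.

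*Proof.* **Part 1.** The form in Lemma B.1 is symmetric, so $\mathrm{Att}_\beta$ is a gradient. It is positive semidefinite because $P\succeq0$. For $E'=E$, its first term is at most $\|E\|_F^2$. For the second term, note that
$$c^E_{ij}+\langle E_i-E_j,v_i-v_j\rangle=\langle E_i,v_i\rangle+\langle E_j,v_j\rangle$$
is additive. Hence
$$\begin{aligned}\tfrac\beta2\langle r^E,r^E\rangle_P
&\le\tfrac\beta2\sum_{i,j}P_{ij}\langle E_i-E_j,v_i-v_j\rangle^2\\
&\le2\sum_i\|E_i\|^2\cdot\beta\sum_jP_{ij}\|v_i-v_j\|^2\\
&\le4\log n\cdot\|E\|_F^2,\end{aligned}$$
where the first step holds because an orthogonal projection does not increase norms, the second uses $\|E_i-E_j\|^2\le2\|E_i\|^2+2\|E_j\|^2$ and $P=P^\top$, and the third is Part 2 of Lemma A.1.

**Part 2.** Take the function $\frac12\|\mathrm{ReLU}(ZW+\mathbf 1_n\xi^\top)\|_F^2+\sum_h\Phi_{\beta_h}(ZU_h)$. ∎

## C Recovering the Input of a Block

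Section C.1 proves convergence of a solver. Section C.2 shows that its averaged iterates are 1-Lipschitz after any number of steps.

**Definition C.1.** Let $\tau>0$ with $\tau L_n\le2$, and let $Q:=((1+\tau)I+\tau S)^{-1}$. For $B\in\mathbb R^{n\times D}$, set
$$Z_0:=0,\qquad Z_{k+1}:=(Z_k-\tau G(Z_k)+\tau B)\,Q .$$
For $B=[X,0,0]$, set $\mathcal N_K(X):=\frac2K\sum_{k=1}^KZ_k^{(2)}$.

### C.1 Convergence

**Lemma C.2.** The equation $T(Z)=B$ has exactly one solution $Z_*$, and
$$\|Z_k-Z_*\|_F\le(1+\tau)^{-k}\|Z_*\|_F,\qquad\|Z_*\|_{\rm rms}\le\|B\|_{\rm rms}+\|W\|\|\xi\| .$$

*Proof.* Since $S$ is skew, $\|((1+\tau)I+\tau S)z\|^2=(1+\tau)^2\|z\|^2+\tau^2\|Sz\|^2$. Thus $Q$ exists and $\|Q\|\le1/(1+\tau)$. By Fact 3.3 and Lemma B.2, the update is a contraction with this factor. Its fixed points are exactly the solutions of $T(Z)=B$. Banach's theorem gives existence, uniqueness and the first bound.

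Monotonicity of $G$ gives $\|Z_*\|_F^2\le\langle Z_*,B-T(0)\rangle$. Each row of $T(0)$ equals $W\,\mathrm{ReLU}(\xi)$, which gives the second bound. ∎

### C.2 Unrolling

**Lemma C.3.** For $y,b\in\mathbb R^D$, let $z:=Q^\top(y+\tau b)$. The linear map
$$\Lambda:\ \big(y,\sqrt{\tau/2}\;b\big)\mapsto\big(z,\sqrt{\tau/2}\,(2z-b)\big)$$
has norm at most one.

*Proof.* We have $y=z+\tau(z+S^\top z-b)$. Hence
$$\|y\|^2\ge\|z\|^2+2\tau\langle z,z-b\rangle=\|z\|^2+\tfrac\tau2\big(\|2z-b\|^2-\|b\|^2\big),$$
where the first step drops a square and uses $\langle z,S^\top z\rangle=0$. ∎

**Lemma C.4.** For every $K\ge1$, we have

- **Part 1.** $\mathcal N_K$ is a composition of tokenwise linear maps of norm at most one and $K$ layers $\mathrm{Id}-\tau\widetilde G$. Here $\widetilde G$ has the form in Definition 1.2, with the same $L_n$. In particular, $\mathcal N_K$ is 1-Lipschitz.
- **Part 2.** $\|\mathcal N_K(X)-\mathcal N(X)\|_{\rm rms}\le\frac{2}{\tau K}\big(\|X\|_{\rm rms}+\|W\|\|\xi\|\big)$.

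*Proof.* **Part 1.** Let $\rho:=\sqrt{2/(\tau K)}$ and $\widetilde G(Z):=\rho\,G(Z/\rho)$. This replaces $\xi$ by $\rho\xi$ and $\beta_h$ by $\beta_h/\rho^2$, and changes nothing else.

Give each token one state and $K$ slots, each of width $D$. Begin with the isometry that puts $0$ in the state and $B/\sqrt K$ in each slot. In round $k$, apply $\mathrm{Id}-\tau\widetilde G$ to the state, with the weights padded by zeros. Then apply $\Lambda$ to the state and slot $k$.

We have $\rho\sqrt{\tau/2}=1/\sqrt K$. By induction, after round $k$ the state is $\rho Z_k$ and slot $k$ holds $(2Z_k-B)/\sqrt K$. Finally, sum the second column group over the slots and divide by $\sqrt K$. This map has norm one, and it returns $\mathcal N_K(X)$ because $B^{(2)}=0$. Every layer is 1-Lipschitz by Fact 3.3 and Lemma C.3.

**Part 2.** Average the bound of Lemma C.2 over $k$, using $\sum_{k\ge1}(1+\tau)^{-k}=1/\tau$. ∎

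## D Interpolation

We are given $X^a\in\mathbb R^{n\times d}$ and $Y^a\in\mathbb R^{n\times m}$ for $a\in[s]$. Throughout this section, $u=(a,i)$ and $v=(b,j)$ index tokens, and $x_u,y_u$ are row $i$ of $X^a,Y^a$. Section D.1 passes from sequences to tokens. Section D.2 builds the head. Section D.3 builds the rest of the block.

**Assumption D.1 (Strict contraction).** We have $\|Y^a-\Pi Y^b\|_F<\|X^a-\Pi X^b\|_F$ for all $a,b,\Pi$, except when $a=b$ and $\Pi=I$.

### D.1 From Sequences to Tokens

**Lemma D.2.** Suppose that

- Assumption D.1 holds;
- $C_{uv}:=\frac14(\|x_u-x_v\|^2-\|y_u-y_v\|^2)$.

Then there are $\gamma>0$ and vectors $f^{ab}\in\mathbb R^n$, with $\sum_if^{ab}_i=0$ and $f^{aa}=0$, such that
$$C_{uv}\ge f^{ab}_i+f^{ba}_j+\gamma\qquad\text{for all }u\ne v .$$

*Proof.* Let $a<b$. The assumption says that $\sum_iC_{(a,i),(b,\pi(i))}>0$ for every permutation $\pi$. Fact 3.4 gives $f^{ab},f^{ba}$ and a positive margin. The case $a>b$ follows because $C$ is symmetric. For $a=b$, taking $\Pi$ to be the transposition of $i$ and $j$ gives $2C_{uv}>0$. Let $\gamma>0$ be no larger than any of these finitely many margins. ∎

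### D.2 The Attention Head

**Definition D.3.** Let $\kappa:=\sqrt{\gamma/8}$ and $D:=d+m+sn$. Define
$$z_u:=(x_u/2,\ y_u/2,\ \kappa e_u),\qquad g_u:=(x_u/2,\ -y_u/2,\ -\kappa e_u),$$
$$p_u:=\kappa e_a-\kappa^{-1}\sum_{c\in[s]}f^{ac}_ie_c\in\mathbb R^s .$$
Let $Z^a$ have rows $z_{(a,i)}$. Let $U\in\mathbb R^{D\times s}$ be zero in its first $d+m$ rows, and let its row indexed by $u$ be $p_u^\top/\kappa$. Then $U^\top z_u=p_u$. Let $o_u$ be row $i$ of $\mathrm{Att}_\beta(Z^aU)U^\top$, and set $\widetilde g_u:=g_u-o_u$.

**Lemma D.4.** There is $\beta_0>0$ such that, for all $\beta\in[0,\beta_0]$ and all $u\ne v$,
$$w_{uv}:=\langle\widetilde g_u-\widetilde g_v,\ z_u-z_v\rangle>0 .$$

*Proof.* By Part 3 of Lemma A.1, it suffices to treat $\beta=0$. The vectors $f^{ac}$ sum to zero, so the mean of $p_{(a,i)}$ over $i$ is $\kappa e_a$. Thus $o_u=\kappa Ue_a$, and
$$\langle o_u-o_v,z_u-z_v\rangle=\kappa\langle e_a-e_b,\ p_u-p_v\rangle=f^{ab}_i+f^{ba}_j+2\kappa^2\cdot\mathbb 1[a\ne b],$$
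where the second step uses $f^{aa}=f^{bb}=0$. Also $\langle g_u-g_v,z_u-z_v\rangle=C_{uv}-2\kappa^2$. Lemma D.2 now gives $w_{uv}\ge\gamma-4\kappa^2=\gamma/2$. ∎

### D.3 Fitting the Data

**Lemma D.5.** For $\beta\in[0,\beta_0]$, there are a skew matrix $S$ and an MLP with $sn$ neurons such that
$$S^\top z_u+W\,\mathrm{ReLU}(W^\top z_u+\xi)=\widetilde g_u\qquad\text{for all }u .$$

*Proof.* Let $\Gamma_{uv}:=\langle\widetilde g_u,z_v\rangle$ and
$$\Sigma_{uv}:=\tfrac12(\Gamma_{uv}-\Gamma_{vu}+\Gamma_{vv}-\Gamma_{uu}).$$
The matrix $\Sigma$ is skew. Let $S$ equal $\Sigma/\kappa^2$ on the last $sn$ coordinates and zero elsewhere, so that $z_u^\top Sz_v=\Sigma_{uv}$. Put $\nu_u:=\widetilde g_u-S^\top z_u$. For $v\ne u$,
$$\langle\nu_u,z_u-z_v\rangle=\Gamma_{uu}-\Gamma_{uv}+\Sigma_{uv}=w_{uv}/2>0 .$$
Choose $\delta>0$ no larger than any of these numbers. Give neuron $u$ the weight vector $\nu_u/\sqrt\delta$ and the bias $(\delta-\langle\nu_u,z_u\rangle)/\sqrt\delta$. At a token $z$ it contributes
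$$\delta^{-1}\,\mathrm{ReLU}\big(\delta+\langle\nu_u,z-z_u\rangle\big)\,\nu_u .$$
This is $\nu_u$ at $z_u$ and zero at every other $z_v$. ∎

**Lemma D.6 (Interpolation).** Consider inverted networks of width $d+m+sn$, with $sn$ neurons and one head. We have

- **Part 1.** Under Assumption D.1, one of them satisfies $\mathcal N(X^a)=Y^a$ for all $a$.
- **Part 2.** Suppose only that $\|Y^a-\Pi Y^b\|_F\le\|X^a-\Pi X^b\|_F$ for all $a,b,\Pi$. For every $\epsilon>0$, one of them satisfies $\|\mathcal N(X^a)-Y^a\|_F\le\epsilon$ for all $a$.

In both parts, $\beta$ can be zero or any sufficiently small positive number.

*Proof.* **Part 1.** Use the head of Definition D.3 and the weights of Lemma D.5. Row $i$ of $T(Z^a)$ is
$$z_u+\widetilde g_u+o_u=z_u+g_u=(x_u,0,0).$$
By Lemma C.2, $Z^a$ is the only preimage of $[X^a,0,0]$. Its second column group is $Y^a/2$.

**Part 2.** Choose $t\in(0,1)$ with $(1-t)\|Y^a\|_F\le\epsilon/2$ for all $a$. Perturb each $X^a$ to $\widetilde X^a$, by at most $\epsilon/2$, so that all $sn$ rows are distinct. We check Assumption D.1 for the data $(\widetilde X^a,tY^a)$.

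If $X^a=\Pi X^b$, then $Y^a=\Pi Y^b$. The left side is then zero, and the right side is positive because the rows are distinct. Otherwise $t\|Y^a-\Pi Y^b\|_F<\|X^a-\Pi X^b\|_F$, and this survives a small enough perturbation.

Now apply Part 1. The network is 1-Lipschitz by Lemma C.4, so its error at $X^a$ is at most $\epsilon/2+\epsilon/2$. ∎

For $\beta=0$, the weights in Part 1 are given by explicit formulas once $\binom s2$ assignment problems have been solved.

## E Limits of the Alternatives

The results of this section are not used in Section F.

### E.1 Running the Head Forward

**Lemma E.1.** For $n=2k+1$ with $k\ge2$, the Lipschitz constant of $\mathrm{Att}_1$ on $\mathbb R^{n\times1}$ is at least $\frac12\log k$.

*Proof.* Put token $0$ at the origin and $k$ tokens at each of $\pm R$, where $R^2=\log k$. Let $p_0:=P_{00}$, and let $p$ be the common value of the other diagonal entries. By Part 2 of Lemma A.1, the entries of $P$ are $p$ inside a cluster, $p/k^2$ across the clusters, and $\sqrt{p_0p/k}$ between token $0$ and the rest.

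The last value is at most $1/(2k)$, because row $0$ sums to one. So $kp(1+k^{-2})\ge3/4$, which gives $kp\ge3/5$. Row $0$ reads $p_0+2\sqrt{p_0kp}=1$, which forces $p_0\le1/4$.

Let $E$ be the indicator of token $0$. The matrix $c^E$ is invariant under permutations within a cluster, and it changes sign when the clusters are exchanged. The same holds for $r^E$. So $r^E_{ij}=c^E_{ij}+\phi_i+\phi_j$, with $\phi_0=0$ and $\phi=\mp t$ on the cluster at $\pm R$, for some $t$. Therefore
$$\langle r^E,r^E\rangle_P=2(1-p_0)(R-t)^2+8k^2p\,t^2\ge\tfrac32(R-t)^2+3t^2\ge R^2 .$$
Lemma B.1 completes the proof. ∎

### E.2 Replacing Sinkhorn by Softmax

**Lemma E.2.** For every $\lambda>0$ and all large $n$, the map $z\mapsto z+\lambda\,\mathrm{softmax}(zz^\top)z$ on $\mathbb R^n$ is not injective.

*Proof.* Consider the invariant plane on which $n-1$ tokens equal $c$ and one equals $c+g$. Let $\sigma$ be the logistic function and $\ell:=\log(n-1)$. On this plane the map is
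$$c'=(1+\lambda)c+\lambda g\,\sigma(cg-\ell),\qquad g'=g+\lambda g\big(\sigma(cg+g^2-\ell)-\sigma(cg-\ell)\big).$$
At $g=0$ its Jacobian determinant is $1+\lambda$. At $(c,g)=(\ell,1)$ it is
$$\lambda(1+\lambda)\big(\sigma'(1)-\sigma'(0)\big)\,\ell+O_\lambda(1),$$
which is negative for large $n$. An injective continuous map of the plane has constant local degree, so its Jacobian determinant cannot take both signs. ∎

### E.3 Replacing Attention by Pooling

The use of the Borsuk–Ulam theorem against pooling follows [WFE+22].

**Lemma E.3.** Suppose that

- $d=m=1$ and $n=2k$;
- $\mathcal N_*$ has width $2$, $S=0$, $W=0$, and one head with $U=(1,1)^\top$ and $\beta=1$;
- $\mathcal N$ has width $D<k$, any number of neurons, and only heads with $\beta_h=0$.

Then $\sup_X\|\mathcal N(X)-\mathcal N_*(X)\|_F\ge1/6$.

*Proof.* Adding the two columns of $T(Z)=[X,0]$ shows that $\mathcal N_*(X)=v-X$, where $v+2\,\mathrm{Att}_1(v)=X$.

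For a unit vector $\theta\in\mathbb R^k$, let $X(\theta)$ consist of the *probes* $3jR$ and their partners $3jR+\theta_j$, for $j\in[k]$. Let $w_j$ solve $w_j(1+2\tanh w_j^2)=\theta_j/2$. Let $\widetilde v$ have entries $jR+\theta_j/6\mp w_j$, with the minus sign at the probe.

On an isolated pair $c\mp w$, the head returns $c\mp w\tanh w^2$. By Part 2 of Lemma A.1, the entries of $P_1(\widetilde v)$ between different pairs are $e^{-\Omega(R^2)}$, and each $2\times2$ diagonal block tends to that of the isolated pair. Hence $\widetilde v+2\,\mathrm{Att}_1(\widetilde v)-X(\theta)\to0$ as $R\to\infty$, uniformly in $\theta$. Monotonicity gives $v-\widetilde v\to0$.

So $\mathcal N_*$ returns $-2jR+\theta_j/6-w_j+o(1)$ at probe $j$. Since $|w_j|\le1/2$, we have $|w_j|\ge|\theta_j|/3$. Also $w_j$ is odd in $\theta_j$. Thus the probe outputs for $\theta$ and $-\theta$ are at distance at least $1/3-o(1)$.

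For $\mathcal N$, the mean row $\bar z\in\mathbb R^D$ of the preimage is continuous in $\theta$. By Borsuk–Ulam, it agrees at some $\theta$ and $-\theta$. Given $\bar z$ and $x_i$, the row $z_i$ solves a strongly monotone equation and is therefore determined. So $\mathcal N$ has the same probe outputs on both inputs, and its error on one of them is at least $1/6-o(1)$. ∎

## F Final Result

**Theorem F.1 (Formal version of Theorem 1.3).** For every block, $T$ is a bijection of $\mathbb R^{n\times D}$ for all $n$, and $\mathcal N$ is admissible on $\mathbb R^d$. If $L_n>0$ and $\tau=2/L_n$, then $\|Z_k-Z_*\|_F\le\epsilon\|Z_*\|_F$ for all $k\ge(1+L_n/2)\log(1/\epsilon)$.

*Proof.* Bijectivity and the rate follow from Lemma C.2 and $\log(1+\tau)\ge\tau/(1+\tau)$. By Lemma C.4, $\mathcal N$ is a pointwise limit of 1-Lipschitz maps at each length. By Part 4 of Lemma A.1, $T$ commutes with permutation and repetition, and therefore so does $T^{-1}$. ∎

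**Theorem F.2 (Formal version of Theorem 1.4, Main Result).** Let $\Omega\subset\mathbb R^d$ be bounded and let $\epsilon>0$. In each case below, an inverted network with one head satisfies the stated bound.

- **Part 1 (All lengths).** If $F$ is admissible on $\Omega$, then
$$\sup_{n\ge1}\ \sup_{X\in\Omega^n}\|\mathcal N(X)-F(X)\|_{\rm rms}\le\epsilon .$$
- **Part 2 (One length).** If $F:\Omega^n\to\mathbb R^{n\times m}$ is 1-Lipschitz and commutes with permutations, then $\sup_{X\in\Omega^n}\|\mathcal N(X)-F(X)\|_F\le\epsilon$.
- **Part 3 (Positions).** If $F:\Omega^n\to\mathbb R^{n\times m}$ is any 1-Lipschitz map, then $\sup_{X\in\Omega^n}\|\mathcal N([X,q])-F(X)\|_F\le\epsilon$ for some fixed $q\in\mathbb R^n$.

Conversely, every pointwise limit of inverted networks is admissible. So the closure of the inverted networks in the norm of Part 1 is exactly the set of admissible maps.

*Proof.* **Part 1.** Let $\eta:=\epsilon/4$ and let $R>0$ bound the diameter of $\Omega$. Partition $\Omega$ into $J$ nonempty cells of diameter at most $\eta$, and pick one point in each. Let $n_0:=\lceil R^2J/\eta^2\rceil$. Let $X^1,\dots,X^s$ list, up to order, the sequences of length $n_0$ made of these points, so that $s\le(n_0+1)^J$.

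The data $(X^a,F(X^a))$ satisfy the hypothesis of Part 2 of Lemma D.6. We obtain a network $\mathcal N$ with error at most $\eta$ on each $X^a$.

Now take any $n$ and any $X\in\Omega^n$. By rounding, some $X^a$ has cell frequencies within $1/n_0$ of those of $X$. Repeat both sequences to length $nn_0$. All but a fraction $J/n_0$ of their rows can then be matched within cells. So for some $\Pi$,
$$\|X^{[n_0]}-\Pi(X^a)^{[n]}\|_{\rm rms}^2\le\eta^2+R^2J/n_0\le2\eta^2 .$$
Therefore
$$\begin{aligned}\|(\mathcal N-F)(X)\|_{\rm rms}&=\|(\mathcal N-F)(X^{[n_0]})\|_{\rm rms}\\
&\le2\sqrt2\,\eta+\|(\mathcal N-F)(X^a)\|_{\rm rms}\\
&\le4\eta,\end{aligned}$$
where the first two steps use that both $\mathcal N$ and $F$ are admissible.

**Part 2.** Apply Part 2 of Lemma D.6, with accuracy $\epsilon/3$, to a finite $\epsilon/3$-net of $\Omega^n$. Both maps are 1-Lipschitz, so the error is at most $\epsilon$ on all of $\Omega^n$.

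**Part 3.** Let $M:=\sup\|F\|_F$ and $q_i:=2Mi$. Take the same net, with data $([X^a,q],F(X^a))$. For $\Pi=I$, the hypothesis of Lemma D.6 is the Lipschitz property of $F$. For $\Pi\ne I$, it holds because $\|q-\Pi q\|\ge2M$. Conclude as in Part 2.

The converse follows from Theorem F.1, since the conditions of Definition 3.1 pass to pointwise limits. ∎

**Theorem F.3 (Formal version of Theorem 1.5).** In each part of Theorem F.2, $\mathcal N$ can be replaced by a finite composition of

- tokenwise linear maps of spectral norm at most one, and
- layers $\mathrm{Id}-\tau G$ with $\tau L_n\le2$ for every $n$.

Every such composition is 1-Lipschitz at every length.

*Proof.* Apply Theorem F.2 with accuracy $\epsilon/2$, taking $\beta=0$ in Lemma D.6. Then $L_n$ does not depend on $n$, so one step size $\tau$ serves all lengths. Apply Lemma C.4 with $K$ large. The last claim follows from Fact 3.3 and Lemma B.2. ∎

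**Corollary F.4 (Optimal certified radius).** Let $X^1,\dots,X^s\in\mathbb R^{n\times d}$ have labels $\ell_a\in\{\pm1\}$, with both labels present. Let $2r$ be the minimum of $\|X^a-\Pi X^b\|_F$ over all $\Pi$ and all pairs with $\ell_a\ne\ell_b$. For every $r'<r$, there is an inverted network of width $d+1+sn$ whose score $n^{-1/2}\mathbf 1_n^\top\mathcal N(X)$ is 1-Lipschitz and has margin at least $r'$ on every sample. No permutation-invariant classifier is correct on balls of radius larger than $r$ around all the samples.

*Proof.* Apply Part 2 of Lemma D.6 with $Y^a:=\ell_a\,r\,n^{-1/2}\mathbf 1_n$ and $\epsilon:=r-r'$. For the last claim, consider the midpoint of a closest pair $X^a,\Pi X^b$ with different labels. ∎
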